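# Estimating conditional densities with the exact minimax constant under arbitrary serial dependence

Claude

*Autonomous unpublished manuscript*

**Abstract** Hyndman, Bashtannyk and Grunwald (1996) obtained the rate $n^{-2/3}$ for a kernel estimator of a conditional density from independent observations. We allow each predictor $X_t$ to depend on the past in any way, provided the response has density $f(\cdot\mid X_t)$ given the past. Error is measured for predictors in the unit cube. There we assume that $f$ is bounded and lies in a Sobolev ball of integer orders and squared radius $Q$, and that the average marginal density of the predictors is at most a continuous function $h$. We construct a cross-validated kernel estimator which uses no knowledge of the smoothness, of $h$ or of the dependence. Without stationarity or mixing, its mean square error at the observed predictors satisfies an explicit asymptotic bound. This bound is the exact minimax risk when the observations are independent and $h$ is the predictor density. For one predictor and two derivatives it is $0.1877\ldots\times Q^{1/3}(\int\sqrt h)^{2/3}n^{-2/3}$. The same bound holds for the integrated mean square error under a mixing condition. We also show that the constant is locally exact for Markov chains satisfying Doeblin's condition.

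## 1 Introduction

This paper concerns the accuracy with which the conditional density $f(y\mid x)$ of a real response can be estimated when the predictors are influenced by earlier responses. The simplest example is a time series in which each value is the predictor for the next.

Hyndman et al. (1996) used such a series, the daily maximum temperature in Melbourne, to show what a conditional density can reveal. They also showed that the kernel estimator, with the best bandwidths, has integrated mean square error (IMSE) of order $n^{-2/3}$. That calculation assumes independent observations and bandwidths which depend on unknown quantities. We ask what the best constant is, whether it can be attained without this knowledge, and how much is lost through dependence.

For independent observations, the closest result is due to Efromovich (2007). He found constants of the type introduced by Pinsker (1980) and attained them adaptively. His error is unweighted, and his scalar predictor has a density which is bounded away from zero and has a bounded derivative. He also treats fixed designs and analytic classes, which we do not.

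For dependent observations, the results known to us determine rates but not constants. Lacour (2007) obtained the optimal rate for stationary, absolutely regular Markov chains whose stationary density is bounded below. Akakpo and Lacour (2011) treated inhomogeneous smoothness, also under absolute regularity. Sart (2014) dispensed with stationarity and mixing for chains with bounded marginal densities, and Banerjee et al. (2025) extended his approach to controlled chains. Their bounds without mixing are for Hellinger error at the observed predictors and contain an extra logarithmic factor.

We show that, for squared error at the observed predictors and bounded $f$ in a Sobolev ball, dependence costs neither a logarithm nor a constant. Our bound involves the predictor process only through a continuous upper bound $h$ on its average marginal density, and $h$ may vanish. Among all processes with a given continuous marginal density, independent sampling is asymptotically least favourable.

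There are two reasons for this. The first concerns the noise. The usual bounds for least squares with adaptively chosen regressors contain a logarithm (Lai and Wei, 1982; Abbasi-Yadkori et al., 2011). In density estimation, however, a few local regressors are shared by very many frequencies of the response. We show that the Gram matrix of the noise then behaves, to first order, as it would for a fixed design. The second reason is that the risk of the best local linear smoother is a concave function of the design. An estimator which mimics that smoother can be bounded, through Jensen's inequality, in terms of the average design alone.

Section 2 sets out the model and Section 3 defines the estimator. The results are stated in Section 4 and proved in Section 5.

## 2 Conditional densities for dependent observations

Let $(\mathcal F_t)$ be a filtration, trivial for $t<0$. We observe $(X_t,Y_t)\in\mathbb R^d\times\mathbb R$ for $t=1,\dots,n$, where $Y_t$ is $\mathcal F_t$-measurable and

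$$X_t\text{ is }\mathcal F_{t-1}\text{-measurable},\qquad \mathsf P(Y_t\in dy\mid\mathcal F_{t-1})=f(y\mid X_t)\,dy.\tag{1}$$

This includes independent pairs, autoregressions, controlled Markov chains and sequentially designed experiments.

We estimate $f(\cdot\mid x)$ for $x\in\mathcal X=[0,1]^d$. On $\mathcal X$, define

$$\mu_q=\frac1n\sum_{t=1}^n\mathsf P(X_t\in\cdot\mid\mathcal F_{t-q}),\qquad \bar\mu=\mathsf E\mu_q=\frac1n\sum_{t=1}^n\mathsf P(X_t\in\cdot).$$

The accuracy of an estimator $\tilde f$ is measured by

$$\mathrm{MSE}_q(\tilde f)=\mathsf E\int_{\mathcal X}\int_{\mathbb R}\{\tilde f(y\mid x)-f(y\mid x)\}^2\,dy\,\mu_q(dx),\qquad q=1,2,\dots$$

Replacing $\mu_q$ by $\bar\mu$ defines $\mathrm{IMSE}(\tilde f)$, the design-weighted criterion of Hyndman et al. (1996). Since $\mu_1$ is the empirical measure, $\mathrm{MSE}_1$ is the error at the observed predictors, as used by Lacour (2007). For independent pairs with the natural filtration, $\mathrm{MSE}_q=\mathrm{IMSE}$ for all $q\ge2$.

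Fix positive integers $\alpha,\beta$ and positive numbers $Q,A$. Using weak derivatives, put

$$|g|_{\alpha,\beta}^2=\int_{\mathcal X}\int_{\mathbb R}\Big\{\sum_{i=1}^d\Big(\frac{\partial^\alpha g}{\partial x_i^\alpha}\Big)^2+\Big(\frac{\partial^\beta g}{\partial y^\beta}\Big)^2\Big\}\,dy\,dx .$$

Let $\mathcal S$ be the class of conditional densities such that

$$f\le A\ \text{ on }\mathcal X\times\mathbb R,\qquad |f-f_0|^2_{\alpha,\beta}\le Q .$$

The centre $f_0$ is a fixed function with $|f_0|_{\alpha,\beta}<\infty$, such that $f_0$ and each $\partial^{\alpha+1}f_0/\partial x_i^{\alpha+1}$ are square integrable on $\mathcal X\times\mathbb R$. The choice $f_0=0$ gives the ordinary Sobolev ball. Other centres allow local statements in the manner of Golubev (1991).

## 3 A cross-validated kernel estimator

Put

$$L=\log n,\qquad \delta=L^{-1/2},\qquad \rho=\exp(\sqrt L),\qquad D=\lceil L\rceil,\qquad k=D^d .$$

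In the $y$ direction we use one kernel for each band of frequencies. Let $u_0=0$ and, for $l\ge1$,

$$u_l=\rho^2(1+\delta)^{l-1},\qquad K_l(y)=\frac{\sin u_ly-\sin u_{l-1}y}{\pi y},\qquad m_l=K_l(0)=\int K_l^2=\frac{u_l-u_{l-1}}{\pi}.$$

A *model* is a pair $M=(j,N)$ of integers with $j\ge0$, $N\ge1$, $2^{jd}\le n$ and $u_N\le n$. It uses the first $N$ bands and the partition of $\mathcal X$ into cubes of side $2^{-j}$, called *cells*. Its *blocks* are the pairs $(C,l)$ with $C$ a cell and $l\le N$. Its size is $\Delta(M)=2^{jd}u_N/\pi$, the sum of $m_l$ over its blocks.

For a cell $C$, consider the polynomials of degree less than $D$ in each coordinate. Let $\psi(x)\in\mathbb R^k$ be their Legendre basis, orthonormal for the uniform probability distribution on $C$. Then $|\psi(x)|\le k$ on $C$. Put

$$V=\sum_{t:X_t\in C}\psi(X_t)\psi(X_t)^T,\qquad H=V+\rho I .$$

A *candidate* in model $M$ is specified by one $k\times k$ matrix $S_{Cl}$ for each block. For $x\in C$ it equals $g=\sum_{l\le N}g_l$, where

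$$g_l(y\mid x)=\sum_{t:X_t\in C}w_{tl}(x)K_l(y-Y_t),\qquad w_{tl}(x)=\psi(x)^TH^{-1/2}S_{Cl}H^{-1/2}\psi(X_t).$$

The matrices must satisfy

$$\|S_{Cl}\|_{\rm op}\le1,\qquad \frac1{|C|}\int_C\int_{\mathbb R}g_l^2\,dy\,dx\le L^2.\tag{2}$$

Our estimator $\hat f$ is a measurable minimizer, over all models and candidates, of

$$\mathrm{CV}(g)=\sum_{t:X_t\in\mathcal X}\Big[\int g^2(y\mid X_t)\,dy-2\Big\{g(Y_t\mid X_t)-\sum_{l\le N}m_lw_{tl}(X_t)\Big\}\Big]+\delta\Delta(M).\tag{3}$$

For each model, this is a separate convex problem on a compact set in each block. We write $\hat M$ for the selected model.

The braces in (3) remove the contribution of observation $t$ to its own fit, so (3) is a form of least squares cross-validation (Fan and Yim, 2004; Hall et al., 2004). Shrinkage over blocks of frequencies follows Efromovich and Pinsker (1984) and Rigollet (2006). Shrinkage of vector observations by a matrix goes back to Efron and Morris (1972), and was used blockwise by Matsuda (2024). The sequences $\delta,\rho,D$ are chosen for the asymptotic theory, and we make no claim about moderate sample sizes.

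The estimate can be made a proper density without affecting our results. Projecting $\hat f(\cdot\mid x)$ in $L^2(\mathbb R)$ onto the closed convex set $\{g\ge0,\int g\le1\}$ does not increase its error. Spreading any missing mass over an interval of length $n^4$ then moves it by at most $n^{-2}$.

## 4 Asymptotic properties of the estimator

### Mean square error under dependence

Let

$$p=\frac d{2\alpha}+\frac1{2\beta},\qquad \kappa=\frac{\Gamma(1+\frac1{2\alpha})^d\,\Gamma(1+\frac1{2\beta})}{\pi^{d+1}\,\Gamma(1+p)\,(p+1)(2p+1)} .$$

Throughout, $h$ denotes a continuous non-negative function on $\mathcal X$ which is not identically zero. Put $J=\int_{\mathcal X}h^p$ and

$$R_n(h)=\Big(1+\frac1p\Big)\,Q^{p/(1+p)}\Big(\frac{p\kappa J}{n}\Big)^{1/(1+p)}.$$

**Theorem 1** *Let $\mathcal P_n(h)$ be the class of all processes satisfying (1) for which $f\in\mathcal S$ and $\bar\mu(dx)\le h(x)\,dx$ on $\mathcal X$. Then, as $n\to\infty$,*

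$$\sup_{\mathcal P_n(h)}\ \max_{1\le q\le\rho}\ \mathrm{MSE}_q(\hat f)\le\{1+o(1)\}R_n(h).$$

*The same bound holds for $\mathrm{IMSE}(\hat f)$, uniformly over those processes in $\mathcal P_n(h)$ which also satisfy*

$$\max_{t\le n}\ \mathsf E\big\|\mathsf P(X_t\in\cdot\mid\mathcal F_{t-\lfloor\rho\rfloor})-\mathsf P(X_t\in\cdot)\big\|_{\rm TV}\le n^{-2}.\tag{4}$$

The estimator does not depend on $\alpha,\beta,Q,A,f_0,h$ or $q$. Condition (4) holds for large $n$ if the corresponding coefficient at lag $q$ is $O\{\exp(-3\log^2q)\}$, and so under geometric absolute regularity.

Some condition beyond (1) is needed for the IMSE. If $X_1$ is uniform and $X_t=X_1$ for all $t$, then two conditional densities which agree on half of $\mathcal X$ are indistinguishable with probability at least one half.

### Optimality of the constant

A *design rule* specifies the distribution of each $X_t$ given the earlier observations, without reference to $f$. We use it with the natural filtration, in which $\mathcal F_{t-1}$ is generated by $X_t$ and the earlier pairs. When $f_0$ is a conditional density, let $\mathcal N_n$ be the set of conditional densities with

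$$\sup_x\big\{\|f(\cdot\mid x)-f_0(\cdot\mid x)\|_1+\|f(\cdot\mid x)-f_0(\cdot\mid x)\|_\infty\big\}\le1/L .$$

Call a design rule *stable with density $h$* if, uniformly over $f\in\mathcal N_n$, condition (4) holds for large $n$ and $\bar\mu$ has a density converging uniformly to $h$ on $\mathcal X$.

**Theorem 2** *Let Risk denote either $\mathrm{MSE}_1$ or $\mathrm{IMSE}$.*

*(a) Suppose the centre $f_0$ is a conditional density which is continuous on $\mathcal X\times\mathbb R$, with supremum there less than $A$. For every design rule which is stable with density $h$,*

$$\inf_{\tilde f}\ \sup_{f\in\mathcal S\cap\mathcal N_n}\mathrm{Risk}(\tilde f)=\{1+o(1)\}R_n(h).$$

*(b) Suppose $f_0=0$ and the pairs are independent and identically distributed, with predictor density equal to $h$ on $\mathcal X$. Then*

$$\inf_{\tilde f}\ \sup_{f\in\mathcal S}\mathrm{Risk}(\tilde f)=\{1+o(1)\}R_n(h).$$

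*The infima include estimators which know the class and the design rule. Both are attained asymptotically by $\hat f$.*

In particular, let $f_0=0$ and $\int_{\mathcal X}h\le1$. For every $q\le\rho$, the minimax value of $\mathrm{MSE}_q$ over all of $\mathcal P_n(h)$ is then asymptotic to $R_n(h)$, which is also its value over the independent processes alone.

### Some special cases

1. Take $d=1$ and $\alpha=\beta=2$, the smoothness considered by Hyndman et al. (1996). Then $p=1/2$, $\kappa=\Gamma(5/4)^2/\{3\pi^2\Gamma(3/2)\}$ and
$$R_n(h)=3(\kappa/2)^{2/3}\,Q^{1/3}\Big(\int_0^1\sqrt h\Big)^{2/3}n^{-2/3},\qquad 3(\kappa/2)^{2/3}=0.1877\ldots$$

2. Let $X_t=Y_{t-1}$, so that $f\in\mathcal S$ is the transition density of a Markov chain. If the chain is stationary with continuous marginal density $h$, the first part of Theorem 1 applies, even if the chain is not ergodic. If instead $f$ and the initial density are bounded by $A$ everywhere, it applies with $h\equiv A$. Thus $\mathrm{MSE}_1(\hat f)=O(n^{-1/(1+p)})$ uniformly over all such chains.

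3. Again let $X_t=Y_{t-1}$, with a fixed bounded initial density. Suppose $f_0$ is a continuous transition density with $\sup_{\mathbb R^2}f_0<A$, and that $f_0(y\mid x)\ge c_0>0$ for all $x$ and all $y$ in some interval. Suppose its stationary density $h$ is not identically zero on $[0,1]$. Then Theorem 2(a) gives the exact local minimax risk for the transition density.

To verify stability in the last case, note that for large $n$ all kernels in $\mathcal N_n$ contract total variation by a common factor $\vartheta<1$. This gives (4). It also shows that the law of $X_t$ is within $\vartheta^{t-1}+O(1/L)$ of $h(x)\,dx$ in total variation. Since $f_0$ is bounded, one more transition turns this into a uniform bound of the same order on the difference of the densities. Averaging over $t$ completes the verification.

## 5 Derivations

We take $n$ large and write $c$ for constants. Both the threshold for $n$ and the constants depend only on the fixed quantities. Put $\eta=\rho^{-1/6}$. Every positive power of $\rho$ grows faster than any power of $L$ and more slowly than any positive power of $n$. In particular $m_l\ge\rho^{3/2}$. Also, $N\le L^2$ in every model.

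Write $g(x)$ for $g(\cdot\mid x)$, and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\mathbb R)$. Put

$$\langle g,g'\rangle_n=\sum_{t:X_t\in\mathcal X}\langle g(X_t),g'(X_t)\rangle,\qquad \|g\|_n^2=\langle g,g\rangle_n .$$

Let $\mathcal H_l\subset L^2(\mathbb R)$ consist of the functions whose Fourier transforms vanish outside $u_{l-1}\le|u|<u_l$. A subscript $l$ denotes orthogonal projection onto $\mathcal H_l$, which is convolution with $K_l$.

For $X_t\in\mathcal X$, let $\xi_{tl}=K_l(\cdot-Y_t)$ and $\varepsilon_{tl}=\xi_{tl}-f_l(X_t)$. Otherwise let $\varepsilon_{tl}=0$. We have $\|\xi_{tl}\|^2=m_l$, $\|f(x)\|^2\le A$ and $\langle\xi_{tl},v\rangle=v(Y_t)$ for $v\in\mathcal H_l$. So the $\varepsilon_{tl}$ are martingale differences in $\mathcal H_l$ with

$$\|\varepsilon_{tl}\|\le2\sqrt{m_l},\qquad \big|\|\varepsilon_{tl}\|^2-m_l\big|\le2\sqrt{Am_l}+A,\qquad \mathsf E[\langle\varepsilon_{tl},v\rangle^2\mid\mathcal F_{t-1}]\le A\|v\|^2.\tag{5}$$

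Fix a non-random model $M^\circ=(j^\circ,N^\circ)$. Consider the functions which lie in $\mathcal H_1\oplus\dots\oplus\mathcal H_{N^\circ}$ for each $x$, and are polynomial in $x$ of coordinate degrees less than $D$ on each cell of $M^\circ$. Let $f^\circ$ be the projection of $f$ onto them in $L^2(\mathcal X\times\mathbb R)$, and put $r=f-f^\circ$. Then $\|f^\circ(x)\|\le k\sqrt A$. By (2), every candidate has $\|g(x)\|\le kL^2$, so

$$\|g(x)-f^\circ(x)\|^2\le4k^2L^4,\qquad \|g(x)-f(x)\|^2\le4k^2L^4.\tag{6}$$

### 5.1 The noise in a block

Within a block $(C,l)$ of any model we drop the subscripts $C$ and $l$. The symbols $\xi,\varepsilon,g,f^\circ,r$ then stand for the lists of $\xi_{tl},\varepsilon_{tl},g_l(X_t),f_l^\circ(X_t),r_l(X_t)$ over those $t$ with $X_t\in C$. Thus $\xi=f^\circ+r+\varepsilon$.

We treat a list as a matrix whose rows lie in $\mathcal H_l$. Ordinary matrices act on the left and operators on $\mathcal H_l$ act on the right. Squared norms and inner products are summed over rows, and $ZZ^*$ is the Gram matrix of the rows of $Z$.

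Let $U$ have rows $\psi(X_t)^TH^{-1/2}$, and put

$$G=U^TU\preceq I,\qquad Z=U^T\varepsilon .$$

Let $P$ be the projection onto the span of $\{f^\circ_l(x):x\in C\}$, let $P^\perp=I-P$, and let $\nu$ be the rank of $P$. This projection is not random. If $C$ has side $2^{-j}$, then $\nu\le k\max\{1,2^{(j^\circ-j)d}\}$, and $\nu=0$ when $l>N^\circ$.

**Lemma 1** *With probability at least $1-n^{-4}$, the following hold in every block of every model, and for every candidate $g$ in that model:*

$$\|ZZ^*-mG\|_{\rm op}\le\eta m,\tag{7}$$

$$\|ZP\|^2\le\nu\eta m,\tag{8}$$

$$|\langle gP-f^\circ,\varepsilon\rangle|\le\delta\|g-f^\circ\|^2+\nu\eta m.\tag{9}$$

**Proof:** We use a form of the inequality of Freedman (1975). If $d_t$ are martingale differences with $|d_t|\le B$, then with probability at least $1-2\exp(-kL^2)$,

$$\Big|\sum_{s\le t}d_s\Big|\le B^{-1}\sum_{s\le t}\mathsf E[d_s^2\mid\mathcal F_{s-1}]+BkL^2\qquad\text{for all }t\le n.\tag{10}$$

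This follows from $e^x\le1+x+x^2$ for $|x|\le1$ and the maximal inequality for non-negative supermartingales. We shall apply (10) at most $\exp(ckL)$ times, so all the applications hold together with the stated probability.

Take $z$ from an $n^{-3}$-net of the unit sphere of $\mathbb R^k$. Put

$$\chi_t=z^T\psi(X_t)1\{X_t\in C\},\qquad v_t=\sum_{s\le t}\chi_s^2,\qquad \zeta_t=\sum_{s\le t}\chi_s\varepsilon_s .$$

Then

$$\|\zeta_t\|^2=\sum_{s\le t}\chi_s^2\|\varepsilon_s\|^2+2\sum_{s\le t}\chi_s\langle\zeta_{s-1},\varepsilon_s\rangle .$$

For each $\sigma^2\in\{\rho,2\rho,4\rho,\dots\}$ up to $2nk^2$, define

$$d_t=\chi_t\langle\zeta_{t-1},\varepsilon_t\rangle\,1\{v_t\le\sigma^2,\ \|\zeta_{t-1}\|^2\le4m\sigma^2\}.$$

Both $\chi_t$ and the indicator are $\mathcal F_{t-1}$-measurable. By (5), $|d_t|\le4km\sigma\le\rho^{-1/4}m\sigma^2$, and the conditional variances sum to at most $4Am\sigma^4$. So (10), with $B=\rho^{-1/4}m\sigma^2$, bounds every partial sum of the $d_t$ by $\rho^{-1/5}m\sigma^2$.

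It follows by induction on $t$, using (5), that as long as $v_t\le\sigma^2$ all the indicators equal one and

$$\big|\|\zeta_t\|^2-mv_t\big|\le3\rho^{-1/5}m\sigma^2 .$$

Choose the smallest $\sigma^2\ge v_n$. Then $\sigma^2\le2(v_n+\rho)=2z^THz$, and so

$$\big|\|\zeta_n\|^2-m\,z^TVz\big|\le6\rho^{-1/5}m\,z^THz .$$

Moving $z$ by $n^{-3}$ on the sphere changes each side by at most $10k^2m/n$, while $z^THz\ge\rho$. Hence the inequality holds for every $z$, with $\eta$ in place of $6\rho^{-1/5}$. This is (7).

Next let $v$ belong to a fixed orthonormal basis of the range of $P$, and consider

$$\chi(x)=z^T\psi(x)-\tau\langle f^\circ(x),v\rangle,\qquad |z|\le L,\quad\tau\in\{0,1\}.$$

Here $|\chi|\le2kL$ on $C$. Apply (10) to $\chi(X_t)\langle\varepsilon_t,v\rangle1\{X_t\in C\}$ with $B=4kL\sqrt m$, for $z$ in an $n^{-3}$-net. Passing from the net to all $z$ costs $o(\sqrt m)$. Since $A/B\le\delta$, we obtain

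$$\Big|\sum_{X_t\in C}\chi(X_t)\langle\varepsilon_t,v\rangle\Big|\le\delta\sum_{X_t\in C}\chi^2(X_t)+\rho^{1/4}\sqrt m .$$

By (2), $\langle g(x)-f^\circ(x),v\rangle$ is one of these functions. Summing over $v$ and using $\rho^{1/4}\sqrt m\le\eta m$ gives (9).

Finally, if $Zv\ne0$, take $\tau=0$ and $z=\sqrt\rho\,H^{-1/2}Zv/|Zv|$, so that $|z|\le1$. The last display gives $\sqrt\rho\,|Zv|\le\delta\rho+\rho^{1/4}\sqrt m$. Thus $|Zv|^2\le4\rho^{-1/2}m\le\eta m$, and summing over $v$ gives (8). □

### 5.2 An oracle inequality

For a positive trace-class operator $T$, define

$$\Phi_l(T)=m_l\,\mathrm{tr}\{T(T+m_lI)^{-1}\}.$$

In a block of $M^\circ$, write $f^\circ_l(x)=\psi(x)^TF$, where $F$ is a non-random list of $k$ elements of $\mathcal H_l$. By Bessel's inequality, $\|F\|^2\le A$. Put

$$W=\sum_{\text{blocks of }M^\circ}\Phi_l(F^*HF).$$

**Lemma 2** *On the event of Lemma 1,*

$$\|\hat f-f^\circ\|_n^2+\tfrac12\delta\Delta(\hat M)\le(1+c\delta)W+c\delta^{-1}\|r\|_n^2+c\delta\Delta(M^\circ).$$

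**Proof:** We first show that (3) tracks the error of every candidate. Let $g$ be a candidate in $M=(j,N)$, and work in one block of $M$. There $g=\mathbf S\xi$, where $\mathbf S=USU^T$ is a contraction with trace $\mathrm{tr}(SG)=\sum_{X_t\in C}w_{tl}(X_t)$.

Put $\varepsilon'=\varepsilon P^\perp$, $r'=rP^\perp$ and $Z'=U^T\varepsilon'$. Since $f^\circ P^\perp=0$, we have $(g-f^\circ)P^\perp=\mathbf Sr'+\mathbf S\varepsilon'$, and therefore

$$\langle g-f^\circ,\varepsilon\rangle=\langle gP-f^\circ,\varepsilon\rangle+\langle\mathbf Sr',\varepsilon'\rangle+\langle\mathbf S\varepsilon',\varepsilon'\rangle .$$

Now $Z'Z'^*=ZZ^*-ZPZ^*$. By (7) and (8), $Z'Z'^*-mG$ has trace norm at most $e=(k+\nu)\eta m$. Hence $\langle\mathbf S\varepsilon',\varepsilon'\rangle=\mathrm{tr}(SZ'Z'^*)$ is within $e$ of $m\,\mathrm{tr}\,\mathbf S$. Similarly, $\|\mathbf S\varepsilon'\|^2$ and $\|\mathbf S^T\varepsilon'\|^2$ are both within $e$ of $m\,\mathrm{tr}(S^TGSG)$. Since $\|\mathbf S\varepsilon'\|\le\|g-f^\circ\|+\|r\|$, it follows that

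$$|\langle\mathbf Sr',\varepsilon'\rangle|\le\frac{\|r\|^2}{2\delta}+\frac\delta2\|\mathbf S^T\varepsilon'\|^2\le\delta\|g-f^\circ\|^2+2\delta^{-1}\|r\|^2+e .$$

Together with (9), this gives

$$|\langle g-f^\circ,\varepsilon\rangle-m\,\mathrm{tr}\,\mathbf S|\le2\delta\|g-f^\circ\|^2+2\delta^{-1}\|r\|^2+3e.\tag{11}$$

For bands with $N<l\le N^\circ$, where $g_l=0$, we use instead (9) for the zero candidate on the blocks of $M^\circ$. By the bound on $\nu$, the terms $3e$ and $\nu\eta m$ from all these blocks total at most $ck\eta\{\Delta(M)+\Delta(M^\circ)\}$.

Let $\Xi(g)$ be the sum of $\langle g-f^\circ,\varepsilon\rangle-m\,\mathrm{tr}\,\mathbf S$ over the same blocks, with $\mathbf S=0$ when $l>N$. Since $g(Y_t\mid X_t)=\sum_l\langle g_l(X_t),\xi_{tl}\rangle$, expanding (3) gives

$$\mathrm{CV}(g)=\mathrm{CV}_0+\|g-f^\circ\|_n^2-2\langle g-f^\circ,r\rangle_n-2\Xi(g)+\delta\Delta(M),$$

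where $\mathrm{CV}_0$ does not depend on $g$ or $M$. By (11) and $k\eta=o(\delta)$,

$$2|\langle g-f^\circ,r\rangle_n|+2|\Xi(g)|\le5\delta\|g-f^\circ\|_n^2+5\delta^{-1}\|r\|_n^2+\tfrac12\delta\{\Delta(M)+\Delta(M^\circ)\}.$$

So, for every candidate $g$ in $M^\circ$, the inequality $\mathrm{CV}(\hat f)\le\mathrm{CV}(g)$ implies

$$(1-5\delta)\|\hat f-f^\circ\|_n^2+\tfrac12\delta\Delta(\hat M)\le(1+5\delta)\|g-f^\circ\|_n^2+10\delta^{-1}\|r\|_n^2+3\delta\Delta(M^\circ).\tag{12}$$

It remains to find a good candidate. In a block of $M^\circ$, a matrix $S$ produces the function $\psi(x)^TF_S$ with $F_S=H^{-1/2}SU^T\xi$. The second constraint in (2) reads $\|F_S\|\le L$. Put

$$\theta=H^{1/2}F,\qquad S_0=\theta\theta^*(\theta\theta^*+mI)^{-1}.$$

Since $\theta P^\perp=0$, inequality (7) gives

$$\|(S_0-I)\theta+S_0ZP^\perp\|^2\le\|(S_0-I)\theta\|^2+(1+\eta)m\,\mathrm{tr}\,S_0^2\le(1+\eta)\Phi_l(F^*HF).$$

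The last step follows by diagonalizing $\theta\theta^*$, which has the same non-zero eigenvalues as $F^*HF$. Also $U^T\xi=\theta-\rho H^{-1/2}F+U^Tr+Z$. Using (8) with $\nu\le k$, we find

$$\|H^{1/2}(F_{S_0}-F)\|\le\{(1+\eta)\Phi_l(F^*HF)\}^{1/2}+\sqrt{k\eta m}+\sqrt{\rho A}+\|r\|.\tag{13}$$

Project $F_{S_0}$ onto the ball $\{\|\cdot\|\le L\}$ in the norm $\|H^{1/2}\cdot\|$. The result is $(H+\gamma I)^{-1}HF_{S_0}$ for some Lagrange multiplier $\gamma\ge0$. This equals $F_{S_1}$ for the contraction $S_1=(H+\gamma I)^{-1}HS_0$, so $S_1$ satisfies (2). Because $F$ lies in the ball, (13) remains true for $S_1$.

The resulting candidate has $\|g-f^\circ\|\le\|H^{1/2}(F_{S_1}-F)\|$ in the block, since $V\preceq H$. Square (13), use $k\eta m+\rho A\le\delta^2m$, sum over blocks and substitute in (12). □

**Lemma 3** *Let $1\le q\le\rho$. With probability at least $1-n^{-4}$,*

$$(1-\delta)\,n\int\|\hat f(x)-f^\circ(x)\|^2\mu_q(dx)\le\|\hat f-f^\circ\|_n^2+\tfrac12\delta\{\Delta(\hat M)+\Delta(M^\circ)\}.$$

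**Proof:** For a fixed function $\chi$ with values in $[0,1]$, vanishing outside $\mathcal X$,

$$\mathsf E[e^{-\delta\chi(X_t)}\mid\mathcal F_{t-q}]\le\exp\{-\delta(1-\delta)\mathsf E[\chi(X_t)\mid\mathcal F_{t-q}]\}.$$

This gives an exponential supermartingale along each residue class of $t$ modulo $q$. By Markov's inequality, except with probability $q\exp(-kL^2)$,

$$(1-\delta)\,n\int\chi\,d\mu_q\le\sum_t\chi(X_t)+qkL^2/\delta .$$

On each cell, consider the polynomials of coordinate degrees less than $2D$ with values in $[0,4k^2L^4]$. They have an $n^{-1}$-net in the supremum norm with at most $\exp(ckL)$ elements. Rescale them and take a union bound. With the stated probability, the last inequality then holds for all such polynomials on all cells, with its final term replaced by $4\rho k^3L^6/\delta+2$.

By (6), $\|\hat f(x)-f^\circ(x)\|^2$ is such a polynomial on each cell of the finer of the partitions of $\hat M$ and $M^\circ$. There are at most $\pi\rho^{-2}\{\Delta(\hat M)+\Delta(M^\circ)\}$ of these cells. Summing over them proves the lemma. □

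### 5.3 The upper bound

We need some standard facts about functions of one variable.

**Lemma 4** *Let $\alpha$ be a positive integer, and let $g$ range over the Sobolev space of order $\alpha$ on $[0,1]$.*

*(a) For $D'\ge2\alpha$, the squared $L^2$ distance from $g$ to the polynomials of degree less than $D'$ is at most $c(D')^{-2\alpha}\int(g^{(\alpha)})^2$.*

*(b) There is an orthonormal basis $e_0,e_1,\dots$ of $L^2[0,1]$ with $\sum_i\{\pi(i-\alpha)_+\}^{2\alpha}(\int ge_i)^2\le\int(g^{(\alpha)})^2$.*

*(c) There are bounded orthonormal functions $\tilde e_0,\tilde e_1,\dots$ on $[0,1]$, each with integral zero, whose extensions by zero lie in the Sobolev space of order $\alpha$ on $\mathbb R$ and satisfy $\int(\tilde e_i^{(\alpha)})^2\le\{\pi(i+\alpha+2)\}^{2\alpha}$.*

**Proof:** Part (a) is the usual bound for Legendre series (Canuto and Quarteroni, 1982).

On periodic functions, the form $\int(g^{(\alpha)})^2$ has eigenvalues $(2\pi\lceil i/2\rceil)^{2\alpha}$ for $i\ge0$. The periodic functions have codimension $\alpha$ in the whole Sobolev space. The functions with integral zero which vanish at both ends, together with their first $\alpha-1$ derivatives, have codimension $\alpha+1$ among the periodic ones. Take $e_i$ and $\tilde e_i$ to be the eigenfunctions on the largest and smallest of these three spaces. The min-max principle then gives (b) and (c). □

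Let $\Lambda(\omega,u)=\sum_{i=1}^d\omega_i^{2\alpha}+u^{2\beta}$. The set $\{\Lambda\le z\}$ has volume $(2\pi)^{d+1}(p+1)(2p+1)\kappa z^p$. So, for a number $h>0$, the function $s=(1-\sqrt{\Lambda/h})_+$ satisfies

$$\pi^{-(d+1)}\int_{\mathbb R_+^{d+1}}s^2=\kappa h^p,\qquad \pi^{-(d+1)}\int_{\mathbb R_+^{d+1}}s(1-s)=p\kappa h^p.\tag{14}$$

Define $\lambda$ and the bandwidths $a,b$ by

$$\lambda Q=p\kappa J(n/\lambda)^p,\qquad a^{2\alpha}=b^{2\beta}=\lambda/n .$$

Then

$$\frac1{a^db}=(n/\lambda)^p\asymp\lambda\asymp n^{p/(1+p)},\qquad nR_n(h)=\lambda Q+\frac{\kappa J}{a^db}=\frac{(1+p)\kappa J}{a^db}.\tag{15}$$

**Proof of Theorem 1:** We may assume that $h>0$, by adding a constant to $h$ and afterwards letting it tend to zero.

Choose $M^\circ$ with cell side $a^\circ=2^{-j^\circ}\asymp aL^{1/2}$ and with $u_{N^\circ}\asymp L^{1/3}/b$. By (15) this is a permitted model, and $\Delta(M^\circ)\asymp\lambda L^{1/3-d/2}=o(\lambda)$. Lemma 4(a), applied in each coordinate, and Plancherel's identity give

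$$\mathsf E\|r\|_n^2=n\int\|r(x)\|^2\bar\mu(dx)\le cn\{(a^\circ/D)^{2\alpha}+u_{N^\circ}^{-2\beta}\}\le c\lambda L^{-2/3}=o(\delta\lambda).$$

Now combine Lemmas 2 and 3 with

$$\|\hat f(x)-f(x)\|^2\le(1+\delta)\|\hat f(x)-f^\circ(x)\|^2+(1+\delta^{-1})\|r(x)\|^2 .$$

Using $\mathsf E\mu_q=\bar\mu$, and (6) on the exceptional events, we obtain

$$n\,\mathrm{MSE}_q(\hat f)\le(1+c\delta)\mathsf EW+o(\lambda),\tag{16}$$

uniformly in $q\le\rho$ and in the process.

Operator inversion is convex and decreasing, so $\Phi_l$ is concave and increasing. It is also countably subadditive. Indeed, if $T=\sum_iT_i$ with each $T_i$ positive, then

$$\mathrm{tr}\{T(T+m_lI)^{-1}\}=\sum_i\mathrm{tr}\{T_i(T+m_lI)^{-1}\}\le\sum_i\mathrm{tr}\{T_i(T_i+m_lI)^{-1}\}.$$

In a block of $M^\circ$, put

$$T(g)=\int_Cg_l(x)\otimes g_l(x)\,dx,\qquad h_C=\sup_Ch+\frac{\rho}{n|C|}=\sup_Ch+o(1).$$

The assumption on $\bar\mu$ gives $\mathsf EH\preceq nh_C|C|I$. Bessel's inequality gives $|C|F^*F\preceq T(f)$. As $F$ is not random, Jensen's inequality yields

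$$\mathsf E\,\Phi_l(F^*HF)\le\Phi_l\{nh_CT(f)\}.$$

The right side no longer involves the dependence between observations.

For any $\gamma>0$ we have $T(f)\preceq(1+\gamma)T(f-f_0)+(1+\gamma^{-1})T(f_0)$. Hence

$$\mathsf EW\le(1+\gamma)\sum_{C,l}\Phi_l\{nh_CT(f-f_0)\}+(1+\gamma^{-1})\sum_{C,l}\Phi_l\{nh_CT(f_0)\}.\tag{17}$$

To bound the second sum, split $f_0$ on each cell into its projection onto polynomials of coordinate degrees less than $2\alpha+2$ and a remainder. This splits $T(f_0)$ into two positive operators, the first of bounded rank. Use $\Phi_l(T)\le m_l\,\mathrm{rank}\,T$ for the first and $\Phi_l(T)\le\mathrm{tr}\,T$ for the second. By Lemma 4(a) with order $\alpha+1$, the sum is at most

$$c\Delta(M^\circ)+cn(a^\circ)^{2\alpha+2}=o(\lambda).$$

For the first sum, expand $(f-f_0)_l$ on $C$ in products of the basis functions of Lemma 4(b), rescaled to be orthonormal in $L^2(C)$. Call the coefficients $v_{Cil}\in\mathcal H_l$, where $i\in\{0,1,\dots\}^d$. Then $T(f-f_0)=\sum_iv_{Cil}\otimes v_{Cil}$. With $\Lambda_{il}=\Lambda\{\pi(i-\alpha)_+/a^\circ,\,u_{l-1}\}$, interpreted coordinatewise,

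$$\sum_{C,i,l}\Lambda_{il}\|v_{Cil}\|^2\le|f-f_0|^2_{\alpha,\beta}\le Q .$$

We have $m\tau/(m+\tau)\le(1-s)^2\tau+s^2m$ for every $s$ and every $\tau\ge0$. Apply this with $\tau=nh_C\|v_{Cil}\|^2$ and with Pinsker's weights

$$s_{Cil}=\Big(1-\sqrt{\lambda\Lambda_{il}/(nh_C)}\Big)_+ .$$

By subadditivity, the first sum in (17) is at most $\lambda Q+\sum_{C,i,l}m_ls_{Cil}^2$.

Now $\lambda\Lambda_{il}/n=\Lambda\{\pi a(i-\alpha)_+/a^\circ,\,bu_{l-1}\}$. So, for each cell, the sum over $i$ and $l$ is a multiple of a Riemann sum for the first integral in (14). Its mesh tends to zero on bounded sets, because $a/a^\circ$, $b\rho^2$ and $\delta$ all do. The indices with a coordinate at most $\alpha$ form a vanishing proportion of the non-zero terms. Hence, uniformly in $C$,

$$\sum_{i,l}m_ls_{Cil}^2\le\frac{|C|}{a^db}\{\kappa h_C^p+o(1)\}.$$

Since $h$ is continuous, $\sum_C|C|h_C^p\to J$. By (15), the first sum in (17) is therefore at most $nR_n(h)+o(\lambda)$. Substitute in (16), let $n\to\infty$ and then let $\gamma\to0$. This proves the first assertion.

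Under (4), inequality (6) shows that $\mathrm{IMSE}(\hat f)$ and $\mathrm{MSE}_{\lfloor\rho\rfloor}(\hat f)$ differ by at most $ck^2L^4n^{-2}$. This proves the second assertion. □

### 5.4 The lower bound

We use the van Trees inequality (Gill and Levit, 1995). Suppose a scalar parameter $\theta$ has a continuously differentiable prior density with compact support and Fisher information $\mathcal I_0$. Suppose also that the likelihood is absolutely continuous in $\theta$, with score of mean zero and variance $\mathcal I(\theta)$. Then every estimator satisfies

$$\mathsf E(\hat\theta-\theta)^2\ge\{\mathsf E\,\mathcal I(\theta)+\mathcal I_0\}^{-1}.$$

The use of many small boxes, each carrying a nearly normal prior, follows the approach of Golubev and Nussbaum (1990).

**Proof of Theorem 2:** The upper bounds follow from Theorem 1, applied to $h$ plus an arbitrarily small constant. We prove the lower bound in (a) first. Fix a small $\gamma>0$ and a large $B$. Constants may now depend on both.

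*The prior.* Tile $\mathbb R^{d+1}$ with boxes of side $Ba$ in each $x$ coordinate and $Bb$ in $y$. Keep those contained in

$$\Omega=\{(x,y):x\in\mathcal X,\ |y|<1/\gamma,\ h(x)>\gamma,\ f_0(y\mid x)>\gamma\}.$$

Put $J_\gamma=\int_\Omega f_0h^p$, so that $J_\gamma\uparrow J$ as $\gamma\downarrow0$.

On each box, form products of the functions in Lemma 4(c), using order $\alpha$ in $x$ and order $\beta$ in $y$, and rescale them to be orthonormal. Call them $\phi_i$, for $i\in\{0,1,\dots\}^{d+1}$. They integrate to zero in $y$, and

$$|\phi_i|^2_{\alpha,\beta}\le(n/\lambda)\Lambda_i,\qquad \Lambda_i=\Lambda\{\pi(i+\alpha+\beta+2)/B\}.$$

With $h$ and $f_0$ evaluated at the centre of the box, put

$$\sigma^2=\frac{f_0}{nh},\qquad s_i=\big(1-\sqrt{\Lambda_i/h}\big)_+,\qquad \tau_i^2=(1-\gamma)\sigma^2\frac{s_i}{1-s_i}.$$

Only boundedly many $s_i$ are positive in each box. Below, $\sum$ runs over these indices and over all the boxes.

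Let $f_\theta=f_0+\sum\theta_i\phi_i$, where the $\theta_i/\tau_i$ are independent. Give them a common smooth, symmetric density supported on a compact interval, with variance at most 1 and Fisher information at most $1+\gamma$. Such a density is obtained by smoothly truncating and rescaling the normal density.

On the support of the prior, $|f_\theta-f_0|\le c(na^db)^{-1/2}\le c(\lambda/n)^{1/2}$. So $f_\theta$ is a conditional density, belongs to $\mathcal N_n$, and is at most $A$ on $\mathcal X\times\mathbb R$.

Each box has volume $B^{d+1}a^db$. By (14), as $n\to\infty$ and then $B\to\infty$,

$$a^db\sum f_0s_i(1-s_i)\to p\kappa J_\gamma,\qquad a^db\sum f_0s_i\to(1+p)\kappa J_\gamma.\tag{18}$$

Hence, for large $B$ and $n$,

$$\mathsf E|f_\theta-f_0|^2_{\alpha,\beta}\le(1-\gamma)\lambda^{-1}\sum f_0s_i(1-s_i)\le(1-\gamma/2)Q .$$

The squared seminorm is a sum of $O(\lambda)$ independent contributions, one from each box, each at most $c/\lambda$. By Chebyshev's inequality, $f_\theta\in\mathcal S$ with prior probability tending to one.

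*Error in the coefficients.* The design rule does not involve $\theta$, so the score for $\theta_i$ is $\sum_t\phi_i(X_t,Y_t)/f_\theta(Y_t\mid X_t)$. Its terms are martingale differences. Stability and uniform continuity show that its variance is

$$n\iint\frac{\phi_i^2}{f_\theta}\,dy\,\bar\mu(dx)\le\frac{1+\gamma}{\sigma^2},$$

uniformly in $\theta$. Apply the van Trees inequality with the other coordinates fixed. For any estimator $\hat\theta$,

$$\mathsf E(\hat\theta_i-\theta_i)^2\ge(1+\gamma)^{-1}(\sigma^{-2}+\tau_i^{-2})^{-1}\ge(1-2\gamma)\sigma^2s_i .$$

Therefore

$$\mathsf E\sum nh\,(\hat\theta_i-\theta_i)^2\ge(1-2\gamma)\sum f_0s_i.\tag{19}$$

*Reduction to the coefficients.* Let $\mathcal X'$ be the union of the $x$-projections of the boxes. On $\mathcal X'$ the density of $\bar\mu$ is $\{1+o(1)\}h$, uniformly in $\theta$.

Given an estimator $\tilde f$, project it onto the compact convex set of all $f_\theta$. For $\mathrm{MSE}_1$, use the seminorm $\|\cdot\|_n$. For the IMSE, use the $L^2$ norm with weight $h$ on $\mathcal X'\times\mathbb R$. The result $f_{\hat\theta}$ is no further from any $f_\theta$ than $\tilde f$ is.

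The function $\ell(x)=\|f_{\hat\theta}(x)-f_\theta(x)\|^2$ is at most $c\lambda/n$. So the event $f_\theta\notin\mathcal S$ contributes $o(\lambda/n)$ to the Bayes risk of $f_{\hat\theta}$. By orthonormality, $\mathsf E\,n\int\ell\,d\bar\mu$ equals the left side of (19) up to $o(\lambda)$. This is the quantity required for the IMSE.

For $\mathrm{MSE}_1$ we must compare it with $\mathsf E\sum_t\ell(X_t)$. On each of the $O(a^{-d})$ cubes making up $\mathcal X'$, the function $\ell$ is a linear combination of boundedly many non-random bounded functions $\chi$ supported on that cube. These are products of pairs of the basis functions in $x$, and their coefficients are at most $c/(na^db)\le c\lambda/n$ in absolute value.

For fixed $\theta$, use the Cauchy–Schwarz inequality at lags below $\lfloor\rho\rfloor$ and (4) at the other lags. This gives

$$\mathsf{Var}\sum_t\chi(X_t)\le c(\rho na^d+1).$$

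Consequently

$$\mathsf E\Big|\sum_t\ell(X_t)-n\int\ell\,d\bar\mu\Big|\le c\,\frac\lambda n\,a^{-d}(\rho na^d)^{1/2}=o(\lambda),$$

because $na^d$ grows as a positive power of $n$.

For both criteria we have now shown that

$$n\sup_{f\in\mathcal S\cap\mathcal N_n}\mathrm{Risk}(\tilde f)\ge(1-2\gamma)\sum f_0s_i-o(\lambda),$$

uniformly in $\tilde f$. Let $n\to\infty$, then $B\to\infty$, then $\gamma\to0$. Equations (18) and (15) give (a).

For (b), let $f_1(y\mid x)$ be a normal density with large variance, not depending on $x$. Then $\sup f_1<A$, and $|f_1|_{\alpha,\beta}$ can be made arbitrarily small. The class with centre $f_1$ and squared radius $(\sqrt Q-|f_1|_{\alpha,\beta})^2$ is contained in $\mathcal S$. Independent sampling is stable with density $h$, so (a) applies to this smaller class. Letting the variance tend to infinity completes the proof. □
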